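\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{keywords}{\centerline{\bf\small Keywords}\begin{quote}\small}{\end{quote}}
\def\I{{\cal I}}
\def\Var{{\rm Var}}
\def\eps{\varepsilon}

\begin{document}
\title{\sc Strong Edges Need No Correction for Multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zaffalon and Hutter proposed to infer the optimal tree-approximation
of an unknown distribution by attaching an interval to the mutual
information of each pair of variables and reporting the \emph{strong
edges}, those shared by all the trees that the intervals leave
plausible. How many of these edges are wrong? With $m$ variables and
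intervals of a fixed level, order $m^2$ intervals may fail, and a
maximum spanning tree seeks out the failures. We prove that no
correction for this is needed. With intervals that do not depend on
$m$, and whose leading term is a multiple of the usual standard error,
the expected number of strong edges that are wrong, or whose interval
misses its target, is at most $\alpha(m-1)$. This holds for every
distribution, every sample size and every $m$. For Gaussian estimates
with arbitrary covariance, the ordinary $1-\alpha$ intervals give the
bound $\frac32\alpha(m-1)$. On balanced tree models the strong edges
recover almost the whole tree from the smallest sample that allows any
method to do so, including the leading constant. Finally, we obtain
control of the false discovery rate and extend the results to
matroids.
\end{abstract}

\begin{keywords}
Robust inference, spanning trees, strong edges, mutual information,
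selective inference, rank verification, false discovery rate.
\end{keywords}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secInt}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We study the following question. A sample of $n$ independent
observations of $m$ categorical variables is drawn from an unknown
distribution. The best approximation of this distribution by a tree is
supported on a maximum spanning tree $T^*$ for the pairwise mutual
informations \cite{CL68}. The sample may be far too small to determine
$T^*$. Which edges can we nevertheless report, and with what
guarantee?

Zaffalon and Hutter \cite{ZH05} gave an attractive answer. Replace
each unknown weight by an interval, and report the edges that are
optimal for all the weights in the intervals. They derived the
intervals from the imprecise Dirichlet model (IDM) \cite{Wal96}, and
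observed in an experiment that these \emph{strong edges} were correct
even for very small samples. To provide a guarantee level they
proposed credible intervals, computed for each pair at that level.
They did not relate the level to the errors in the reported forest.

There is good reason to doubt that any such relation holds. Among
$\binom m2$ intervals of level $95\%$, about $m^2/40$ miss their
targets, which is enough to fill the tree many times over. The edges
are selected for having large estimates, and intervals are known to
lose their coverage under such selection \cite{BY05}. The estimates
also depend on each other in an arbitrary way, since they come from
the same sample. The standard remedy widens every interval by a factor
of order $\sqrt{\log m}$.

We show that the remedy is unnecessary. With half-widths of about
$\sqrt{2\log(1/\alpha)}$ standard errors, plus a term of order
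$(\log n)/n$, the strong edges include on average at most
$\alpha(m-1)$ errors (Theorem~\ref{thMain}). This is the bound we
would have if the $m-1$ edges had been named before seeing the data.
Nothing is assumed about the distribution, the gaps between the
weights, or the size of $m$ relative to $n$.

The proof has two parts. A deterministic lemma charges wrong strong
edges to failures of the intervals on a single reference tree
(Section~\ref{secCount}). The lemma does not see the edges whose own
weight is overestimated, and these are the ones that selection
favors. We count them by applying the lemma again, to the optimal
trees of a sequence of larger, unobserved samples
(Section~\ref{secMain}). In the Gaussian limit we obtain small
explicit constants, and a variant whose errors are a small fraction of
the judgements it suspends (Section~\ref{secGauss}).
Section~\ref{secEx} shows that the guarantee can cost no data to first
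order, and that the IDM intervals for the \emph{expected} mutual
information are too short to provide it. Section~\ref{secExt} treats
the false discovery rate and structures other than trees.

The closest earlier results concern \emph{rank verification}. Gutmann
and Maymin \cite{GM87} and Hung and Fithian \cite{HF19} show, in
certain parametric families, that an unadjusted comparison with the
runner-up verifies an observed winner. Goldwasser, Fithian and Hooker
\cite{GFH25} treat independent Gaussians with unequal variances, and
Sood \cite{Soo25} verifies the top $k$ of a Gaussian vector with any
covariance. These methods certify the whole selected set, or an initial
part of the ranking. To certify whichever members of a selected set
the data support, the methods we know of for general dependence use
simultaneous intervals \cite{MRSW24,NB23}. Analyses of Chow and Liu's
algorithm \cite{TATW11,BK20,BGPV21} bound the error of the complete
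tree. They take a union bound over pairs or triples of variables, and
recover the structure under assumptions on the gaps.

A bound of our form can also be had, for a different procedure, by
splitting the sample \cite{Cox75}: choose a tree on one half and test
its edges on the other. The output then depends on the split, and in
the setting of Section~\ref{secScarce} twice as much data is needed.
Our results say that the same data can serve both purposes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background}\label{secB}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Mutual information}

Each variable takes at most $d\ge2$ values, and $n,m\ge2$. A
\emph{table} is a probability vector $q$ on the $d^2$ cells $c=(i,j)$.
For $q_{ij}>0$ put $g_q(i,j)=\log(q_{ij}/(q_{i+}q_{+j}))$, and let
\[
 \I(q)=\sum_c q_c\,g_q(c),\qquad
 \sigma(q)^2=\frac1n\sum_c q_c\,\big(g_q(c)-\I(q)\big)^2 ,
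\]
where empty cells contribute zero. Thus $\I$ is the mutual information
and $\sigma$ its usual standard error. To leading order, $\sigma$ is
also the posterior standard deviation used in \cite{ZH05}.

An edge $e$ is a pair of variables. Its actual table is $\pi_e$, its
empirical table is $p_e$, and its actual weight is
$\theta_e=\I(\pi_e)$. We fix a maximum spanning tree $T^*$ for
$\theta$. If there are several, our bounds hold for each of them.

\subsection{Strong edges}

Let each edge of a connected graph on $m$ nodes carry an interval
$[L_e,U_e]$. Parallel edges and loops are allowed.

\begin{definition}
Edge $e$ \emph{dominates} edge $f$ if $L_e>U_f$. It is \emph{strong}
if every cycle through $e$ contains an edge that $e$ dominates. The
set of strong edges is denoted by $S$. A strong edge is \emph{faulty}
if $e\notin T^*$ or $\theta_e\notin[L_e,U_e]$.
\end{definition}

An edge is strong exactly when it lies in every maximum spanning tree,
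for every choice of weights in the intervals, and $S$ can be found in
polynomial time \cite[Section~3.1]{ZH05} (see also \cite{YKP01}). In
particular $S$ is a forest. An edge that dominates all the other edges
of some cut is strong. Widening the intervals cannot create a strong
edge or a faulty one.

\subsection{Coverage alone is not enough}\label{secCov}

Draw a uniformly random spanning tree of the complete graph. Give its
edges intervals far above all the actual weights, and give every other
edge the interval $\{\theta_e\}$. Each interval covers its target with
probability $1-2/m$. Yet $S$ is the random tree, and on average fewer
than two of its edges are in $T^*$. A proof must therefore use the way
in which intervals vary with the sample. Roughly, an interval cannot
be far off without having been slightly off for many nearby samples.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
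\section{Counting strong edges}\label{secCount}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The next lemma compares $S$ with the optimal tree of arbitrary
reference weights, which need not lie in the intervals. Its right-hand
side involves only $m-1$ edges.

\begin{lemma}\label{lemCount}
Let $T$ be a maximum spanning tree for weights $w$. Then
\[
 \#\{e\in S\setminus T:\ L_e\le w_e\}\ \le\ \#\{f\in T:\ U_f<w_f\}.
\]
\end{lemma}

\begin{proof}
Call the two sets $A$ and $Z$. It suffices to show that
$(T\setminus Z)\cup A$ is a forest, since it then has at most $|T|$
edges.

Suppose that it contains a cycle $C$. The cycle meets $A$. Choose
$e\in C\cap A$ with the least lower limit, and write $\ell=L_e$ and
$T_\ell=\{f\in T:w_f\ge\ell\}$. Every $a\in C\cap A$ has
$w_a\ge L_a\ge\ell$, so by the optimality of $T$ its endpoints are
connected in $T_\ell$. The edges of $T\setminus T_\ell$ are therefore
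bridges of $T\cup(C\cap A)$, and none of them is on $C$.

Hence every $f\in C\cap T$ has $U_f\ge w_f\ge\ell$, and every
$a\in C\cap A$ has $U_a\ge L_a\ge\ell$. So $e$ dominates no edge of
$C$, contrary to $e\in S$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A guarantee for every sample size}\label{secMain}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{theorem}\label{thMain}
There are an absolute constant $c_0$ and, for each $d$, a constant
$c_d$ with the following property. Let $0<\alpha<1$ and
$z=\sqrt{2\log(d^2/\alpha)}+c_0$, and give each edge the interval
\begin{equation}\label{eqInt}
 \I(p_e)\ \pm\ \Big(z\,\sigma(p_e)+c_d\,z^3\,\frac{\log n}{n}\Big).
\end{equation}
Then for all $n$, all $m$ and every distribution of the $m$ variables,
the expected number of faulty strong edges is at most $\alpha(m-1)$.
\end{theorem}

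Section~\ref{secDisc} defines a discrepancy between tables.
Section~\ref{secTail} shows that a sample is rarely discrepant from a
larger sample that contains it. Section~\ref{secLadder} shows that a
very discrepant table is likely to become moderately discrepant when
it is compared with a larger sample of the right size.
Section~\ref{secProof} combines these facts with Lemma~\ref{lemCount}.
The use of unobserved extra data goes back to Vapnik and Chervonenkis
\cite{VC71}. There one extra sample prepares a union bound, whereas
here a sequence of them replaces it.

\subsection{The discrepancy of two tables}\label{secDisc}

We measure distances between tables by the scaled Hellinger metric
\[
 h(q,q')=2\sqrt n\,\big\|\sqrt q-\sqrt{q'}\big\|_2 .
\]
Its square is convex in each argument. It is at most $4n\|q-q'\|_1$,
and at most $4n\sum_c(q'_c-q_c)^2/q_c$ (with $0/0=0$). Define
$k_q(c)=g_q(c)-\I(q)$ if $q_c\ge1/n$, and $k_q(c)=0$ otherwise, so
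that
\begin{equation}\label{eqVar}
 \sum_c q_c\,k_q(c)^2\le n\,\sigma(q)^2 .
\end{equation}
The following lemma, proved in Appendix~\ref{secApp}, holds also for
tables with small or empty cells.

\begin{lemma}\label{lemSmooth}
There is a constant $C_d$ such that, for $R\ge1$ and
$\eps=C_dR^2(\log n)/n$, we have $R^2\|k_q\|_\infty/n\le\eps$, and
$h(q,q')\le R$ implies
\begin{align}
 |\sigma(q')-\sigma(q)|&\le\eps,\label{eqA1}\\
 |\I(q')-\I(q)|&\le h(q,q')\,\sigma(q)+\eps,\label{eqA2}\\
 |\I(q')-\I(q)-(q'-q)\cdot k_q|&\le\eps.\label{eqA3}
\end{align}
\end{lemma}

For the rest of the section take $c_0\ge8$, and set
\[
 z_0=z-7,\qquad b=e^{-z_0^2/2},\qquad R=4dz,\qquad
 \rho(p)=\sigma(p)+3\eps ,
\]
with $\eps$ as in the lemma. Note that $z_0\ge1$ and $d^2b\le1$. With
$c_d=48d^2C_d$, the half-width in (\ref{eqInt}) is $z\rho(p_e)$. The
\emph{discrepancy} of $q$ from $p$ is
\[
 \xi(p,q)=\max\Big\{\frac{|\I(q)-\I(p)|}{\rho(p)},\
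                    \frac{h(p,q)}{4d}\Big\}.
\]
If $\xi(p_e,q)\le z$, then $\I(q)\in[L_e,U_e]$.

\subsection{Sampling from a larger sample}\label{secTail}

We use Bernstein's inequality in the following form \cite{BLM13}. The
mean of $n$ independent copies of a variable $X$ with $\Var X\le v$
and $|X-EX|\le B$ differs from $EX$ by more than
$\sqrt{2v\lambda/n}+B\lambda/(3n)$ with probability at most
$2e^{-\lambda}$. The inequality remains valid without replacement,
since the moment generating function can then only decrease
\cite[Theorem~4]{Hoe63}.

\begin{lemma}\label{lemTail}
Let $q$ be the table of a fixed collection of $n+t$ observations,
$t\ge1$, and let $p$ be the table of a uniformly random subset of $n$
of them. Then
\[
 P\big(\xi(p,q)>z_0\big)\ \le\ \beta_t:=\min\{4b,\ 2t/n\}.
\]
The bound $\beta_\infty=4b$ holds for $n$ independent draws from any
table $q$.
\end{lemma}

\begin{proof}
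Suppose that
\begin{equation}\label{eqGood}
 h(p,q)\le4dz_0\qquad\mbox{and}\qquad
 |(p-q)\cdot k_q|\le z_0\sigma(q)+\eps .
\end{equation}
By (\ref{eqA1}) and (\ref{eqA3}),
$|\I(p)-\I(q)|\le z_0(\sigma(p)+\eps)+2\eps\le z_0\rho(p)$, so
$\xi(p,q)\le z_0$. We bound the probability that (\ref{eqGood}) fails
in two ways.

First, by (\ref{eqVar}) and Bernstein's inequality with
$\lambda=z_0^2/2$, the second condition fails with probability at most
$2b$. With $\lambda=z_0^2$, except with probability $2d^2b^2\le2b$
every cell satisfies $|p_c-q_c|\le z_0\sqrt{2q_c/n}+z_0^2/(3n)$. This
implies $|\sqrt{p_c}-\sqrt{q_c}|\le2z_0/\sqrt n$: bound the left side
by $|p_c-q_c|/\sqrt{q_c}$ if $q_c\ge z_0^2/n$, and by
$|p_c-q_c|^{1/2}$ otherwise. Summing squares gives the first
condition.

Second, without replacement the variance of a sample mean is
multiplied by $t/(n+t-1)\le t/n$. Hence $E[h(p,q)^2]\le4d^2t/n$ and
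$\Var(p\cdot k_q)\le\sigma(q)^2t/n$. By the inequalities of Markov and
Chebyshev, each condition fails with probability at most $t/n$.
\end{proof}

\subsection{A ladder of sample sizes}\label{secLadder}

\paragraph{The rungs.}
Start from $t=0$ and repeatedly add $\max\{1,\lfloor t/R^2\rfloor\}$
to $t$, until $t\ge R^2n$. We call the values so obtained, followed by
$\infty$, the \emph{rungs}.

The step from $t$ is at least $t/(2R^2)$, so an interval $[x,2x)$
contains at most $3R^2$ rungs. The positive rungs below $bn$ therefore
contribute $O(R^2b)$ to $\sum_t\beta_t$. There are
$O(R^2\log(2R^2/b))=O(R^2z^2)$ other positive rungs. Hence
$\sum_t\beta_t=O(d^2z^4b)$ with an absolute implied constant. Writing
$a=z-c_0$, we have
\[
 d^2z^4b=\alpha\,(a+c_0)^4\exp\big(-a(c_0-7)-(c_0-7)^2/2\big).
\]
As $c_0\to\infty$, the factor multiplying $\alpha$ tends to zero
uniformly in $a\ge0$. We fix $c_0$ so large that
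\begin{equation}\label{eqSum}
 \sum_{{\rm rungs}\ t>0}\beta_t\le\alpha/2 .
\end{equation}

\paragraph{Choosing a rung.}
Adding fresh observations moves a table from $p$ towards the truth.
The rungs are close enough to catch it on the way.

\begin{lemma}\label{lemCross}
Let $p$ be the table of $n$ fixed observations, and let
$\xi(p,\pi)>z$. Let $q_t$ be the table obtained by adding $t$
independent draws from $\pi$. Then for some finite rung $t>0$,
\[
 P\big(z_0<\xi(p,q_t)\le z\big)\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
The mean of $q_t$ is $\mu_t=(1-\eta_t)p+\eta_t\pi$, where
$\eta_t=t/(n+t)$. Put $\eta_\infty=1$. Let $t$ be the first rung with
$\xi(p,\mu_t)>z_0+2$, and let $t'$ be the rung before it. Both exist,
because $\mu_0=p$ and $\mu_\infty=\pi$. Write $\mu=\mu_t$ and
$\mu'=\mu_{t'}$, and note that $h(p,\mu')\le R$.

We claim that $h(\mu,\mu')\le3$. If $t=t'+1$, then
$\|\mu-\mu'\|_1\le2/n$, so $h(\mu,\mu')^2\le8$. Otherwise
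$\delta:=1-\eta_{t'}/\eta_t\le R^{-2}$ by the definition of the rungs.
Since $\mu'=(1-\delta)\mu+\delta p$, convexity gives
\[
 h(\mu,\mu')\le h(\mu,p)/R\le\big(h(\mu,\mu')+R\big)/R ,
\]
and the claim follows.

By (\ref{eqA2}) and (\ref{eqA1}),
$|\I(\mu)-\I(\mu')|\le3\sigma(\mu')+\eps\le3\rho(p)$. Therefore
\begin{equation}\label{eqWindow}
 z_0+2<\xi(p,\mu)\le z_0+5 .
\end{equation}
In particular $t$ is finite and $h(p,\mu)\le R$.

It remains to compare $q_t$ with its mean. Since $\mu\ge\eta_t\pi$,
every function $k$ on the cells satisfies
\[
 \Var(q_t\cdot k)\le\frac{t}{(n+t)^2}\sum_c\pi_c\,k(c)^2
 \le\frac1n\sum_c\mu_c\,k(c)^2 .
\]
So $E[h(q_t,\mu)^2]\le4d^2$ and $\Var(q_t\cdot k_\mu)\le\sigma(\mu)^2$.
With probability at least $\frac12$ we thus have both
$h(q_t,\mu)\le4d$ and $|(q_t-\mu)\cdot k_\mu|\le2\sigma(\mu)$. In that
case (\ref{eqA3}) and (\ref{eqA1}) give
$|\I(q_t)-\I(\mu)|\le2\rho(p)$, so $\xi(p,q_t)$ is within $2$ of
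$\xi(p,\mu)$. Now use (\ref{eqWindow}).
\end{proof}

\subsection{Proof of Theorem~\ref{thMain}}\label{secProof}

Extend the sample to an infinite i.i.d.\ sequence. The set $S$ is
still computed from the first $n$ observations. Let $q_{e,t}$ be the
table of edge $e$ in the first $n+t$ observations. Define
\[
 O=\{e\in S:\ \xi(p_e,\pi_e)>z\},\qquad
 S_t=\{e\in S:\ z_0<\xi(p_e,q_{e,t})\le z\}.
\]

\paragraph{Faulty edges outside $O$.}
Such an edge has $\theta_e\in[L_e,U_e]$, so it is not in $T^*$. By
Lemma~\ref{lemCount} with $w=\theta$, and then Lemma~\ref{lemTail},
the expected number of these edges is at most
$\sum_{f\in T^*}P(U_f<\theta_f)\le(m-1)\beta_\infty$.

\paragraph{Moving the edges of $O$ to the rungs.}
Condition on the first $n$ observations. This fixes $S$, $O$ and all
the $p_e$. By Lemma~\ref{lemCross}, for each $e\in O$ there is a
finite positive rung $t$ such that $e\in S_t$ with conditional
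probability at least $\frac12$. Hence $E|O|\le2\sum_tE|S_t|$, where
the sum is over these rungs.

\paragraph{Counting one rung.}
Fix $t$, and let $T_t$ be the maximum spanning tree for the weights
$w_e=\I(q_{e,t})$, with ties broken by a fixed rule. Write
$\xi_f=\xi(p_f,q_{f,t})$. Every $e\in S_t$ has $L_e\le w_e$, so
Lemma~\ref{lemCount} gives
\[
 |S_t\setminus T_t|\le\#\{f\in T_t:U_f<w_f\}\le\#\{f\in T_t:\xi_f>z\}.
\]
The edges of $S_t\cap T_t$ have $z_0<\xi_f\le z$. Together,
\[
 |S_t|\le\#\{f\in T_t:\ \xi_f>z_0\}.
\]
Now condition on the unordered collection of the first $n+t$
observations. This fixes $T_t$ and all the $q_{f,t}$, and the actual
sample is a uniformly random subset of size $n$. Applying
Lemma~\ref{lemTail} to each of the $m-1$ edges of $T_t$ yields
$E|S_t|\le(m-1)\beta_t$.

By (\ref{eqSum}), the expected number of faulty edges is at most
$(m-1)(\beta_\infty+2\sum_{0<t<\infty}\beta_t)\le\alpha(m-1)$.\qed

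%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Gaussian limit}\label{secGauss}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We have not tried to make $c_0$ and $c_d$ small. For Gaussian
estimates they are not needed at all. In this section the graph is any
connected graph on $m$ nodes, $\theta$ is any weight vector, and we
observe $Y\sim N(\theta,\Sigma)$. The covariance matrix is arbitrary,
with $\Sigma_{ee}=\sigma_e^2$. Let $\hat T$ be the maximum spanning
tree for $Y$, with ties broken by a fixed rule. Let $\Phi$ be the
standard normal distribution function, and now define $z$ by
$\alpha=2\Phi(-z)$.

\subsection{Ordinary intervals}

Write $Y=\theta+AG$, with $G$ standard normal. Moving $G$ by a
distance of at most $z$ moves each $Y_e$ by at most $z\sigma_e$. For a
Borel set $J$ of values of $G$, let $J^z$ be the set of points within
distance $z$ of some point of $J$. The Gaussian isoperimetric
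inequality \cite{Bor75} states that $P(J)=\Phi(x)$ implies
$P(J^z)\ge\Phi(x+z)$. Since $\Phi$ is log-concave, $\Phi(x)/\Phi(x+z)$
increases with $x$, and it equals $\alpha$ at $x=-z$. Hence
\begin{equation}\label{eqIso}
 P(J)\le\alpha/2\quad\Longrightarrow\quad P(J)\le\alpha\,P(J^z).
\end{equation}

\begin{theorem}\label{thGauss}
With the intervals $Y_e\pm z\sigma_e$, the expected number of faulty
strong edges is at most $\frac32\alpha(m-1)$.
\end{theorem}

\begin{proof}
The event $J=\{e\in S,\ L_e>\theta_e\}$ has probability at most
$\alpha/2$. At any point of $J^z$, the vector $Y$ lies in a system of
intervals for which $e$ is strong. So $e\in\hat T$ there, and also
$Y_e>\theta_e$. By (\ref{eqIso}),
\begin{equation}\label{eqOver}
 P(e\in S,\ L_e>\theta_e)\le\alpha\,P(e\in\hat T,\ Y_e>\theta_e).
\end{equation}
Likewise
$P(e\in S,\ U_e<\theta_e)\le\alpha P(e\in\hat T,\ Y_e<\theta_e)$.
Summing over $e$, the expected number of strong edges whose interval
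misses $\theta_e$ is at most $\alpha(m-1)$. By Lemma~\ref{lemCount},
the other faulty edges number on average at most
$\sum_{f\in T^*}P(U_f<\theta_f)\le\frac12\alpha(m-1)$.
\end{proof}

The factor $\frac32$ cannot be replaced by one below $1$. Join two
nodes by three edges with $\theta=0$ and $Y=(G,-G,0)$, and let $T^*$
be the third edge. A wrong edge is strong exactly when $|G|>z$.

\paragraph{The credible limits of the IDM.}
Fix $m$, and let the sampling distribution vary with $n$ and converge
to one whose pair tables have positive cells and positive $\sigma$.
The robust credible limits of \cite[Section~6.2]{ZH05} are then
$\I(p_e)\pm z\sigma(p_e)+O_P(1/n)$. By the central limit theorem and
Skorokhod's representation, the vector $(\sqrt n\,\I(p_e))_e$ can be
coupled within $o_P(1)$ to a Gaussian vector with mean
$\sqrt n\,\theta$. For any $z'<z$, the rescaled credible intervals
contain the Gaussian intervals with multiplier $z'$, with probability
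tending to one. Letting $z'\to z$ in Theorem~\ref{thGauss} gives
$\limsup_nE|S\setminus T^*|\le\frac32\alpha(m-1)$. So these limits,
used separately for each edge, do have a frequentist guarantee.

\subsection{Errors and suspended judgements}

When most of the tree is reported, one would like a smaller bound.
Let $S^\circ\subseteq S$ consist of the edges $e\in\hat T$ that
dominate all the other edges joining the two components of
$\hat T-e$. Reporting $S^\circ$ suspends judgement on
$m-1-|S^\circ|$ edges, and this number is observed.

\begin{theorem}\label{thSusp}
With the intervals $Y_e\pm z\sigma_e$ and $\alpha<\frac12$,
\[
 E|S^\circ\setminus T^*|\ \le\ \frac{2\alpha}{1-2\alpha}\,
 E\big[m-1-|S^\circ|\big].
\]
\end{theorem}

\begin{proof}
By (\ref{eqOver}), the expected number of edges in
$S^\circ\setminus T^*$ with $L_e>\theta_e$ is at most
$\alpha E|\hat T\setminus T^*|=\alpha E|T^*\setminus\hat T|
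\le\alpha E|T^*\setminus S^\circ|$.

To count the others, contract $\hat T\cap T^*$. In the contracted
graph, $T^*\setminus\hat T$ is a maximum spanning tree for $\theta$.
Each edge of $S^\circ\setminus T^*$ keeps its cut, so it is still
strong. By Lemma~\ref{lemCount}, the number with $L_e\le\theta_e$ is
at most the number of $f\in T^*$ for which the event
$J_f=\{f\notin\hat T,\ U_f<\theta_f\}$ occurs. At any point of $J_f^z$
the intervals contain weights with an optimal tree that avoids $f$, so
$f$ is not strong. By (\ref{eqIso}),
$P(J_f)\le\alpha P(f\notin S^\circ)$.

Thus $E|S^\circ\setminus T^*|\le2\alpha E|T^*\setminus S^\circ|$.
Substitute
$|T^*\setminus S^\circ|=m-1-|S^\circ|+|S^\circ\setminus T^*|$ and
rearrange.
\end{proof}

\subsection{Comparing edges directly}

Separate intervals ignore the correlation between two estimates. The
next rule uses it, by applying to each comparison the Chernoff test
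that has level $\alpha$ for that comparison alone. The change of
measure in the proof is the one that underlies the stationarity of
Brown--Resnick processes \cite{KSH09}.

\begin{theorem}\label{thPair}
Fix $\lambda>0$, and redefine dominance of $e$ over $f$ to mean
\[
 Y_e-Y_f>\frac\lambda2\,\Var(Y_e-Y_f)+\frac1\lambda\log\frac1\alpha .
\]
The resulting strong edges $S(Y)$ satisfy
$E|S(Y)\setminus T^*|\le\alpha(m-1)$.
\end{theorem}

\begin{proof}
Put $\kappa=\lambda^{-1}\log(1/\alpha)$,
$y_f=Y_f+\lambda\sigma_f^2/2$ and
$\omega_f=\exp(-\lambda(y_f-\theta_f))$, so that $E\,\omega_f=1$.
Under the measure with density $\omega_e$, the vector
$Y^e=Y+\lambda\Sigma_{\cdot e}$ has law $N(\theta,\Sigma)$. Moreover
\[
 Y^e_e-Y^e_f-\tfrac\lambda2\Var(Y_e-Y_f)=y_e-y_f .
\]
So $e\in S(Y^e)$ if and only if $e$ belongs to the set $S'$ of strong
edges for the intervals $[y_f-\kappa,y_f]$. This set does not depend
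on $e$, and $P(e\in S(Y))=E[\omega_e\,1\{e\in S'\}]$.

Subtracting a real number $x$ from all these intervals does not change
$S'$. By Lemma~\ref{lemCount},
\[
 \#\{e\in S'\setminus T^*:\ y_e-\theta_e-\kappa\le x\}
 \le\#\{f\in T^*:\ y_f-\theta_f<x\}.
\]
Integrating over the real line against $\lambda e^{-\lambda x}dx$
gives
$\alpha^{-1}\sum_{e\in S'\setminus T^*}\omega_e\le\sum_{f\in T^*}\omega_f$.
Take expectations.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Two examples}\label{secEx}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Scarce data}\label{secScarce}

The absence of $m$ from (\ref{eqInt}) matters most when $n$ is of
order $\log m$. The width in (\ref{eqInt}) then tends to zero, whereas
a width of order $\sqrt{(\log m)/n}$ does not.

Fix $d$, $\alpha$, an integer $\Delta$, and numbers $\tau,I_0>0$, and
let $m\to\infty$. Call a distribution \emph{balanced} if it is Markov
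on a tree $T^*$ with degrees at most $\Delta$ and diameter $m^{o(1)}$,
and every edge of $T^*$ has all its cells at least $\tau$ and mutual
information at least $I_0$. Complete binary trees have such a shape.
The threshold below is analogous to one known for database alignment
\cite{DCK19}.

\begin{theorem}\label{thScarce}
{\rm(a)} For fixed $\delta>0$, if the distribution is balanced and
$n\ge(1+\delta)(\log m)/I_0$, the intervals {\rm(\ref{eqInt})} give
$E|T^*\setminus S|=o(m)$.

{\rm(b)} Let $T^*$ be a uniformly random labelling of a fixed tree
with degrees at most $\Delta$. Let the variables be fair bits, Markov
on $T^*$, linked by binary symmetric channels of mutual information
$I_0$. Every forest $F$ computed from the sample satisfies
\[
 E|F\cap T^*|\le m\,\frac{nI_0+\Delta+1}{\log m}.
\]
In particular, no method recovers all but $o(m)$ edges when
$n\le(1-\delta)(\log m)/I_0$.
\end{theorem}

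\begin{proof}
(a) Transition probabilities along the tree are at least $\tau$. So
each transition is a mixture which, with probability $\tau$, ignores
its input. By convexity and data processing,
$\theta_f\le(1-\tau)\theta_e$ whenever $f\notin T^*$ and $e$ is on the
tree path of $f$. In particular $T^*$ is the maximum spanning tree.
Also, the table of a pair at distance $j$ is at most
$1+(1-\tau)^j/\tau$ times the product of its marginals.

Choose $\gamma>0$ with $3\gamma\le\tau I_0$ and
$(1+\delta)(I_0-4\gamma)>I_0$. Choose $j$ so that the last factor is
at most $e^\gamma$. Call a pair \emph{near} if its distance is at most
$j$, and \emph{far} otherwise. A near pair $f$ is \emph{bad} if
$|\I(p_f)-\theta_f|>\gamma$, and a far pair is bad if
$\I(p_f)>I_0-2\gamma$.

There are $O(m)$ near pairs. Each is bad with probability
$e^{-\Omega(n)}$, by Hoeffding's inequality and the uniform continuity
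of $\I$. For a far pair $f$, the Kullback--Leibler divergence of any
table $q$ from $\pi_f$ is at least $\I(q)-\gamma$. By the method of
types, $f$ is bad with probability at most
$(n+1)^{d^2}e^{-n(I_0-3\gamma)}$, which is at most
$e^{-n(I_0-4\gamma)}$ for large $m$. The expected number of bad pairs
is therefore $m^{1-\Omega(1)}$. Their tree paths cover $o(m)$ edges on
average.

Let $e\in T^*$ be on none of these paths. Every other pair $f$ that
joins the two components of $T^*-e$ has $\I(p_f)\le\I(p_e)-\gamma$.
For large $m$ all the half-widths are below $\gamma/2$, so $e$ is
strong.

(b) Let $Q$ be the law under which $T^*$ is as before and all the
sample bits are fair and independent of everything else. The
divergence of the actual joint law from $Q$ is $n(m-1)I_0$. A fixed
forest with $k$ edges is contained in $T^*$ with probability at most
$\Delta^k/k!$. Indeed, its $m-k$ roots can be placed in $m!/k!$ ways,
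and each other node in at most $\Delta$ ways. Under $Q$ the forest $F$
is independent of $T^*$, and it has at most $2^m$ subforests, so
\[
 E_Q\big[m^{|F\cap T^*|}\big]\le2^m\sum_k\frac{(m\Delta)^k}{k!}
 \le e^{(\Delta+1)m}.
\]
The variational formula for the divergence now gives
$(\log m)\,E|F\cap T^*|\le n(m-1)I_0+(\Delta+1)m$.
\end{proof}

If the candidate tree is chosen from half of the sample, part (b)
applies with $n/2$ in place of $n$. This is the factor two mentioned
in the introduction.

\subsection{Intervals for the expectation}

The experiment in \cite{ZH05} used the range of the posterior
\emph{expectation} of mutual information, which has length $O(1/n)$
for tables with positive cells. Such intervals do not provide a
guarantee of our kind.

\begin{proposition}
Let $m$ be a fixed multiple of three. There is a distribution with
positive cells such that any intervals contained in
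$\I(p_e)\pm o_P(n^{-1/2})$ give
$\liminf_nE|S\setminus T|\ge2m/9$ for every spanning tree $T$.
\end{proposition}

\begin{proof}
Take independent triples. Each consists of three copies of a hidden
fair bit, flipped independently with probability $\frac14$. Pairs from
different triples have weight zero. Pairs within a triple have equal
positive weights. The difference of two of their estimates, times
$\sqrt n$, is asymptotically normal with variance
$\Var(g(X_1,X_2)-g(X_1,X_3))>0$, where $g=g_{\pi_e}$.

With probability tending to one, the two best edges of a triple
dominate the third, and all the edges between triples. They are then
strong. By symmetry, each edge of a triple is strong with probability
tending to $\frac23$. A tree omits at least one edge of each of the
$m/3$ triples.
\end{proof}

The ties are not essential. For each $n$ the probabilities depend
continuously on the distribution, and an arbitrarily small
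perturbation makes $T^*$ unique.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Extensions}\label{secExt}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{The false discovery rate}

If few edges are reported, one may prefer to measure the errors
against their number. A standard weighting device (cf.\ \cite{BR08})
achieves this. Write $S(\alpha)$ for the strong edges of
Theorem~\ref{thMain}. Given $0<\alpha<1$, let
$\alpha_j=\alpha\,2^{-j}/(j(j+1))$. Report $S(\alpha_j)$ for the least
$j\in\{1,\dots,\lceil\log_2m\rceil\}$ with
$|S(\alpha_j)|\ge2^{-j}(m-1)$. Report nothing if there is no such $j$.

\begin{corollary}
For all $n$, $m$ and every distribution, the expected proportion of
faulty edges among those reported is at most $\alpha$. (The proportion
is zero if nothing is reported.)
\end{corollary}

\begin{proof}
If $W_j$ is the number of faulty edges at level $\alpha_j$, the
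proportion is at most $\sum_j2^jW_j/(m-1)$. By Theorem~\ref{thMain},
its expectation is at most $\sum_j\alpha/(j(j+1))\le\alpha$.
\end{proof}

The intervals finally used depend on the fraction of the tree that can
be certified, and not on the size of the tree.

\subsection{Other structures}

Lemma~\ref{lemCount} holds, with the same proof, in any matroid. Read
circuit for cycle, basis for spanning tree, coloop for bridge, and
``is spanned by'' for ``has its endpoints connected in''.
Theorems~\ref{thMain}, \ref{thGauss}, \ref{thSusp} and~\ref{thPair}
then hold with the rank in place of $m-1$. This covers the best forest
with $k$ edges, and the choice of the $k$ features that have the
largest mutual information with a class variable. In the latter case
the rule is to report a feature when its interval lies above those of
all but at most $k-1$ of the others. On average at most $\alpha k$
reported features are faulty, however many were examined and however
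they depend on one another.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{secC}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Reporting only what is common to all the plausible trees already
accounts for the search among them. The resulting forest has the error
bound of $m-1$ statements fixed in advance, for every distribution and
every sample size. On balanced tree models this reliability costs
nothing to first order.

Two questions remain open. In Theorem~\ref{thMain} the multiplier $z$
agrees with the normal quantile only to first order as $\alpha\to0$.
We do not know whether the quantile itself gives the bound of
Theorem~\ref{thGauss} asymptotically in $n$ and uniformly in $m$.
Second, our results do not cover comparisons in which each difference
is divided by its own standard error, as \cite{ZH05} proposed for
edges with a common node. Theorem~\ref{thPair} allows direct
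comparisons, but with one parameter $\lambda$ for all of them. We
conjecture that a bound of order $\alpha m$ holds for plain pairwise
$z$-tests under any covariance.

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Smoothness of mutual information}\label{secApp}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We prove Lemma~\ref{lemSmooth}. Implied constants depend only on $d$.
Put $u=\sqrt q$, $u'=\sqrt{q'}$ and $\delta=\|u'-u\|$, so that
$\delta\le\min\{\sqrt2,R/(2\sqrt n)\}$.

For $x$ in a Euclidean unit ball, let $\phi(x)=\|x\|^2\log\|x\|^2$.
Its gradient $2x\log\|x\|^2+2x$ is continuous and bounded, and away
from the origin its Hessian has norm $O(1+\log(1/\|x\|))$. On a
segment, $\|x\|$ is at least the distance from $x$ to the point of the
segment nearest the origin. By integration, $\nabla\phi$ varies by
$O(\delta\log(4/\delta))=O(R\log n/\sqrt n)$ along any segment of
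length at most $\delta$.

Regard $u$ as a $d\times d$ matrix and define
\[
 H(u)=\sum_{i,j}\phi(u_{ij})-\sum_i\phi(u_{i\cdot})-\sum_j\phi(u_{\cdot j}).
\]
Then $H(u)=\I(q)$. The gradient of $H$ is bounded, and varies by
$O(R\log n/\sqrt n)$ between $u$ and $u'$. The vector
$\nu(u)=\nabla H(u)-2(H(u)-1)u$ has entries $2u_c(g_q(c)-\I(q))$, read
as zero in empty cells, so $\|\nu(u)\|=2\sqrt n\,\sigma(q)$. Since
$\|\nu(u')-\nu(u)\|=O(R\log n/\sqrt n)$, we obtain (\ref{eqA1}).

Because $u\cdot(u'-u)=-\delta^2/2$, we also have
\begin{equation}\label{eqLin}
 \I(q')-\I(q)=\nu(u)\cdot(u'-u)+O(R^2\log n/n).
\end{equation}
The Cauchy--Schwarz inequality gives (\ref{eqA2}).

Finally, $|g_q(c)|\le\log(1/q_c)$ and $0\le\I(q)\le\log d$, so
$\|k_q\|_\infty\le\log(nd)$. A cell with $q_c<1/n$ has
$|\nu_c(u)|=O(\log n/\sqrt n)$, and contributes $O(R\log n/n)$ to
(\ref{eqLin}). Any other cell contributes
\[
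 2u_c(u'_c-u_c)\,k_q(c)=(q'_c-q_c)\,k_q(c)-(u'_c-u_c)^2\,k_q(c),
\]
and the last terms sum to $O(R^2\log n/n)$. This proves (\ref{eqA3}),
and the lemma follows for $C_d$ large enough.\qed

\end{document}
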